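# Seedless Extraction for TRNGs: The Price of Adaptive Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A true random number generator has to work with a source whose distribution is unknown and may change. Earlier entropy estimators tolerate $t$ changes that are fixed in advance, and rely on a seeded extractor. We allow no seed, and we let an adversary choose the times of the changes and the new distributions after seeing the earlier samples.

Say that an output has *gap* $\delta$ and *error* $\epsilon$ if every event is at most $2^\delta$ times as likely as for a uniform string, up to an additive $\epsilon$. Put $Q=t^2/\epsilon^2$ for $\delta=0$, and $Q=t^2(\delta+\log(1/\epsilon))/\delta^2$ for $0<\delta\le t$. For $n$ samples, with $n$ larger than the losses below, we prove the following.

(a) **Seedless generation.** Over a fixed alphabet, a deterministic polynomial-time algorithm achieves gap $\delta$ and error $\epsilon$ against $t$ adaptive switches. Its expected output length is at least the Shannon entropy of the samples minus $O(Q+t\log n)$. It may abort, but does so with probability at most $\epsilon$ if the collision probabilities stay bounded away from 1.

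(b) **Optimality.** For binary sources, large $t$ and small $\epsilon$, this loss is optimal up to a constant factor, both for $\delta=0$ and for $1\le\delta\le c\min(t,n^{1/4})$, where $c>0$ is a constant. Almost all the entropy can be extracted with vanishing error if and only if $t=o(\sqrt n)$.

(c) **Adaptive bit fixing.** Lichtenstein, Linial and Saks showed how to extract one bit optimally from fair coins of which $t$ are fixed adaptively. We extract $n-O(t^2/\epsilon^2)$ bits. For small $\epsilon$, no extractor with $\Omega(\log(1/\epsilon))$ output bits has a loss of smaller order.

## 1 Introduction

### 1.1 Generating Randomness in an Environment That Reacts

A true random number generator (TRNG) reads samples $X_1,\dots,X_n$ from a physical source, decides how much entropy they contain, and turns them into that many almost uniform bits. The second step is hard because the source depends on its environment, which may be under attack [BST03]. The paper [Sko16] models this by independent samples whose distribution changes at most $t$ times. It shows that counting collisions still gives a reliable lower bound on the entropy for $t=O(\sqrt n)$, and passes this bound to a seeded extractor.

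Two assumptions remain in that analysis. The changes may not depend on the samples, and the device needs a seed before it can produce anything. Publishing one seed and reusing it, as proposed in [BST03], does not help once the first assumption fails. An environment that reacts to the samples can then use its switches at the very end to steer the hash value (see Section 5). This leads to the following question.

> **Problem:** The distribution of a source is unknown, and an adversary who sees the samples may replace it $t$ times. How much of the entropy can a deterministic device recover, and of what quality?

### 1.2 Related Works

Seedless extraction from an unknown but fixed distribution goes back to von Neumann [vN51], Elias [Eli72] and Peres [Per92]. Garivier [Gar26] studies the Peres transform for piecewise exchangeable laws, where the pieces do not depend on the data.

The closest work is by Lichtenstein, Linial and Saks [LLS89]. Their source consists of fair coins, of which an adversary may fix $t$, choosing them on-line. They prove that majority is the best way to extract *one* bit, so that error $\epsilon$ requires $\Theta(t^2/\epsilon^2)$ coins. Taking one majority per block pays this amount again for every output bit. Later work on adaptive corruptions [Dod01, GKP15, KKR18, HK20] treats more general sources and protocols, again mainly for one bit. We are not aware of earlier tight bounds on the entropy loss for long outputs, even for fair coins.

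Extractors and condensers with long outputs are known when the corrupted *positions* are fixed beforehand [CGRS24, CGRS25]. Far more corruptions can be tolerated in that model.

### 1.3 Our Contributions

We determine the entropy loss up to a constant factor, for binary sources and in the ranges given in Corollary 1. Two guarantees are of interest. With gap $\delta=0$ the output is statistically close to uniform. With $\delta>0$ it is close to having min-entropy within $\delta$ of its length, which suffices for many keys [DPW14].

(a) *A seedless generator* (Theorem 1). It estimates the entropy and extracts it from the same samples, knowing only a bound $t$ on the number of switches. Its security needs no assumption on the entropy of the source. Over a fixed alphabet, and for collision probabilities bounded away from 1, it rarely aborts and loses $O(Q+t\log n)$ bits of Shannon entropy.

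(b) *Negligible error at a polynomial price.* For $\delta=0$ the price $Q=t^2/\epsilon^2$ rules out cryptographic values of $\epsilon$. A gap of a single bit lowers it to $O(t^2\log(1/\epsilon))$.

(c) *Long outputs for the source of [LLS89]* (Theorem 2). The loss is $O(Q)$, independently of $n$. The amount that [LLS89] shows necessary for one bit is therefore enough, up to a constant, for all the bits.

(d) *Matching lower bounds* (Theorem 3). They hold for all generators, efficient or not.

| | Changes | Distributions | Seed | Output |
|---|---|---|---|---|
| [Sko16] | fixed in advance | unknown | yes | most of the collision entropy |
| [LLS89] | adaptive | fair coins | no | one bit |
| Theorem 2 | adaptive | fair coins | no | $n-O(Q)$ bits |
| Theorem 1 | adaptive | unknown | no | Shannon entropy $-\,O(Q+t\log n)$ |

**Table 1** Comparison with related works (fixed alphabet, collision probabilities bounded away from 1).

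The main new component is Algorithm 1. It turns a stream of signs into $B$ bits. We show that tampering with one sign raises the bound on the probability of *every* output event by a factor of only $2^{4\rho}$.

**Algorithm 1:** Localize$(B,\rho)$, where $\rho\le 1/2$ is a power of two

```
Data: N = 32B/ρ² signs w ∈ {−1,+1}
Result: an element of {0,…,2^B − 1}
1  π ← uniform distribution on {0,…,2^B − 1}
2  for each sign w do
3      y* ← least y with π(0) + … + π(y) ≥ 1/2
4      A ← mass of π below y*;   A' ← mass of π above y*
5      π(y) ← (1 + ρw)·π(y)  for y < y*
6      π(y) ← (1 − ρw)·π(y)  for y > y*
7      π(y*) ← π(y*) − ρw·(A − A')
8  return the least y that maximizes π(y)
```

### 1.4 Source Model

The switching rule sees the samples, so the output cannot be secret from the rule itself. Our guarantees concern an observer who knows the rule and the generator, but not the samples. This covers physical feedback, and a malicious component that can influence the source but cannot communicate. It also covers public randomness, where only bias matters.

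Unlike the estimator of [Sko16], our generator stores its input. We do not optimize the constants or the dependence on the alphabet.

### 1.5 Our Techniques

We compress most of the samples with an enumerative code for piecewise constant sources [Cov73, Mer93]. The code length serves as the entropy estimate. The codeword is then mixed by an expander walk [GW97], whose seed comes from the *last* samples. Taking seeds from later blocks is standard in block-source extraction [NZ96], and is used against on-line adversaries in [CGRS24].

The difficulty is to produce this seed at optimal cost. A seed made of block majorities would lose logarithmic factors for $\delta=0$, and extra powers of $\log(1/\epsilon)$ for $\delta=1$. Algorithm 1 is a discrete form of the decoder in Horstein's feedback code [Hor63, BZ74], which we run on pure noise. Decoders have been used as noise-resistant extractors before [BM11]. What we need, and prove, is that this decoder resists on-line tampering. We then chain stages of doubling length so that both their errors and their costs are summable.

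For the lower bound we show that a generator with small loss has an output event that is still undecided shortly before the end. We apply the theorem of [LLS89] to that event.

### 1.6 Organization

Section 2 contains definitions and known facts. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. Sections 5 and 6 give applications.

## 2 Preliminaries

Logarithms are binary, and $H$ denotes Shannon entropy. The alphabet $\mathcal X$ is ordered and has $k\ge2$ elements. Throughout, $t\ge1$, $0<\epsilon\le1/2$, $0\le\delta\le t$, and
$$s=\delta+\log(1/\epsilon),\qquad Q=\begin{cases}t^2/\epsilon^2&\text{if }\delta=0,\\ t^2s/\delta^2&\text{if }\delta>0.\end{cases}$$
Note that $s\ge1$ and $Q\ge\max(s,\,t,\,t^2/s)$.

### 2.1 Sources and Generators

▶ **Definition 1** (Switching sources). Suppose each $X_i$ is drawn from a distribution $p_i$ on $\mathcal X$ that is a function of $X_1,\dots,X_{i-1}$. The source $X=(X_1,\dots,X_n)$ is *$t$-switching* if, with probability one, $p_i\ne p_{i-1}$ for at most $t$ indices $i$. It is *$\gamma$-active* if, with probability one, $\sum_xp_i(x)^2\le1-\gamma$ for all but at most $t$ indices $i$.

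▶ **Definition 2** (Controlled sources [LLS89]). A binary source as above is *$t$-controlled* if every $p_i$ is a fair coin or a point mass, and with probability one at most $t$ of them are point masses.

A $t$-controlled source is $2t$-switching. Randomized adversaries are mixtures of deterministic ones, so our security bounds hold for them too, even given their coins.

▶ **Definition 3** (Generators). A *generator* is a pair of functions $(L,F)$ on $\mathcal X^n$ with $F(x)\in\{0,1\}^{L(x)}\cup\{\bot\}$, where $\bot$ means abort. It is *$(\delta,\epsilon)$-sound* for $X$ if for every $T\subseteq\{0,1\}^*$
$$\Pr[F(X)\in T]\le2^\delta\Pr[U_{L(X)}\in T]+\epsilon ,$$
where $U_\ell$ is a fresh uniform string of length $\ell$.

If $L=m$ is constant and there are no aborts, soundness says that $F(X)$ is $\epsilon$-close to a distribution of min-entropy $m-\delta$. If $\delta=0$ and aborts have probability at most $\epsilon$, then $F(X)$ is $2\epsilon$-close to $U_{L(X)}$.

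A *test* is a function $g$ on $\{0,1\}^B$ with values in $[0,1]$, and $\bar g$ is its mean. The *density* of $Z\in\{0,1\}^B$ is $p(z)=2^B\Pr[Z=z]$. Norms and inner products refer to the uniform measure, so $\|p-1\|_2\le\|p\|_2\le(\max p)^{1/2}$.

### 2.2 Expander Walks

For every $q$, the Margulis–Gabber–Galil graph on $\mathbb Z_q^2$ is explicit and 8-regular. Its nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [GG81], [HLW06, Theorem 8.2]. For even $B$, identify $\{0,1\}^B$ with $\mathbb Z_q^2$ for $q=2^{B/2}$. For $y\in\{0,1\}^d$, let $\mathrm{Mix}(z,y)$ be the end of the walk of $\lfloor d/3\rfloor$ steps that starts at $z$ and is directed by $y$.

▶ **Lemma 1** (Mixing, after [GW97]). *Let $Z\in\{0,1\}^B$ have density $p$. Suppose $Y\in\{0,1\}^d$ satisfies $\mathbf E[h(Y)\mid Z]\le2^\delta\bar h+\epsilon'$ for all tests $h$. Then for all tests $g$,*
$$\mathbf E\,g(\mathrm{Mix}(Z,Y))\le2^\delta\bar g+\epsilon'+2^{\delta-d/20}\|p-1\|_2 .$$

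*Proof.* Let $K$ be the transition operator of the whole walk. On functions of mean zero its norm is at most $(5\sqrt2/8)^{\lfloor d/3\rfloor}\le2^{1-d/20}$. Taking $h=g(\mathrm{Mix}(z,\cdot))$ for each $z$ bounds the left side by $2^\delta\langle p,Kg\rangle+\epsilon'$. Finally, $\langle p,Kg\rangle-\bar g=\langle p-1,K(g-\bar g)\rangle$ and $\|g-\bar g\|_2\le1/2$. ◀

### 2.3 Useful Inequalities

Write $S_M(j)=\Pr[\mathrm{Bin}(M,1/2)\le j]$. The next estimates follow from Stirling's formula and Hoeffding's inequality.

▶ **Lemma 2** (Binomial estimates). *For $M\ge1$, with absolute constants:*

1. *Every value of $\mathrm{Bin}(M,1/2)$ has probability at most $M^{-1/2}$. Every value in $\{0,\dots,M\}$ within $\sqrt M$ of $M/2$ has probability $\Omega(M^{-1/2})$.*
2. *$S_M(M/2-a)\le e^{-2a^2/M}$ for $a\ge0$.*
3. *$S_M(\lfloor M/2\rfloor-a)\ge c_0e^{-C_0a^2/M}$ for integers $0\le a\le M/8$.*

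For $0\le t\le M$, let $G_{M,t}:[0,1]\to[0,1]$ be the piecewise linear function through the points $(S_M(j),S_{M-t}(j))$, $-1\le j\le M$. Its slope on the piece ending at $S_M(j)$ is
$$2^t\frac{\binom{M-t}{j}}{\binom Mj}=\prod_{i=0}^{t-1}\frac{2\max(M-j-i,0)}{M-i}.\tag{1}$$
This is nonincreasing in $j$. So $G_{M,t}$ is concave and nondecreasing, and it fixes 0 and 1.

The following is the extremal theorem of [LLS89] in interpolated form. Appendix A contains a proof.

▶ **Lemma 3** (Thresholds are hardest to control). *Let $A\subseteq\{0,1\}^N$ and $M\ge\max(N,t)$. Some $t$-controlled source lies in $A$ with probability at least $G_{M,t}(|A|/2^N)$.*

## 3 Main Results

▶ **Theorem 1** (Seedless generation). *Let $0<\gamma\le1$. There is $r=O((Q+kt\log n)/\gamma)$ such that, if $n>r$, a generator computable in time $\mathrm{poly}(n)$ has the following properties for every $t$-switching source $X$.*

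(a) *It is $(\delta,\epsilon)$-sound.*

(b) *$\mathbf E\,L(X)\ge H(X)-r\log k$. Moreover, let $P$ be the law of $X'=(X_1,\dots,X_{n-r})$. For every $a>0$, we have $L(X)\ge\log(1/P(X'))-a$ with probability at least $1-2^{-a}$.*

(c) *If $X$ is $\gamma$-active, it aborts with probability at most $\epsilon$.*

▶ **Theorem 2** (Controlled sources). *There is $\Lambda=O(Q)$ such that, if $n>\Lambda$, a polynomial-time function $F:\{0,1\}^n\to\{0,1\}^m$ with $m\ge n-\Lambda$ is $(\delta,\epsilon)$-sound for every $t$-controlled source.*

We say that a generator on $\{0,1\}^n$ has *loss* $\Lambda\in\mathbb Z$ if, on $n$ fair coins, it outputs at least $n-\Lambda$ bits with probability at least $1-\epsilon$.

▶ **Theorem 3** (Lower bounds). *There is a constant $c>0$ such that the following holds for $\epsilon\le c$ and every generator on $\{0,1\}^n$ with loss $\Lambda$.*

(a) *Suppose it is $(\delta,\epsilon)$-sound for all $t$-controlled sources, and $n-\Lambda\ge16s$. If $\delta=0$ or $1\le\delta\le ct$, then $\Lambda\ge cQ$.*

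(b) *Suppose it is $(\delta,\epsilon)$-sound for all $t$-switching sources. If $2\le t\le n^{1/3}$ and $n\ge1/c$, then $\Lambda\ge ct\log n$.*

▶ **Corollary 1** (The price of adaptive switching). *There are constants $c,C>0$ as follows. Let $t\ge C$, $\epsilon\le c$ and $n\ge C(Q+t\log n)$, and let $\delta=0$ or $1\le\delta\le c\min(t,n^{1/4})$. The least loss of a generator that is $(\delta,\epsilon)$-sound for all binary $t$-switching sources is*
$$\Theta(Q+t\log n).$$
*Furthermore, gap 0, error $o(1)$ and loss $o(n)$ are achievable together if and only if $t=o(\sqrt n)$.*

*Proof.* For the upper bound, use Theorem 1 with $\gamma=1/2$, error $\epsilon/2$ and $a=\log(2/\epsilon)$.

For the lower bound, we may assume $n-\Lambda\ge16s$, since otherwise $\Lambda\ge n/2$. Theorem 3(a), applied to $\lfloor t/2\rfloor$-controlled sources, gives $\Lambda=\Omega(Q)$. If $t\le n^{1/3}$, Theorem 3(b) gives $\Lambda=\Omega(t\log n)$. If $t>n^{1/3}$, then $Q=\Omega(t\log n)$ already.

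If $t=o(\sqrt n)$, take $\epsilon=(t^2/n)^{1/4}$, so that $Q=t\sqrt n=o(n)$. The converse follows from Theorem 3(a), after increasing $\epsilon$ to $1/n$ if it is smaller. ◀

The rest of this section proves Theorems 1 and 2.

### 3.1 Tampered Streams

▶ **Definition 4.** A *$t$-tampered stream* is a sequence of pairs $V_j,W_j\in\{-1,0,1\}$, adapted to a filtration $(\mathcal F_j)$, such that:

- given $\mathcal F_{j-1}$, the law of $V_j$ is symmetric about 0;
- $W_j\ne V_j$ for at most $t$ indices;
- $W_j=V_j\ne0$ for all $j$ beyond some fixed index.

A procedure sees only the nonzero $W_j$, which we call *signs*.

The adversary may thus flip, delete or insert a sign after seeing $V_j$. If we condition on the past at a bounded stopping time, the remainder is again a $t$-tampered stream.

Von Neumann's pairing turns a $t$-switching source into such a stream. Put $W_j=\mathrm{sgn}(X_{2j}-X_{2j-1})$ and $V_j=\mathrm{sgn}(X^*_{2j}-X_{2j-1})$. Here $X^*_{2j}=X_{2j}$ if $p_{2j}=p_{2j-1}$, and otherwise $X^*_{2j}$ is a fresh draw from $p_{2j-1}$. Given the earlier pairs, $X_{2j-1}$ and $X^*_{2j}$ are independent and identically distributed, so $V_j$ is symmetric. Also, $W_j\ne V_j$ only at a switch. When the samples run out, we continue the stream with fair signs. This continuation is used only in the analysis.

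▶ **Lemma 4** (Potentials under tampering). *Let $0<\rho\le1/2$ and $0\le\kappa\le\rho^2/16$. Let $\Phi\ge0$ be a function of the state of a procedure. Suppose that in every state the values $\Phi_\pm$ after reading $\pm1$ satisfy*
$$(1-\rho)\Phi\le\Phi_\pm\le(1+\rho)\Phi,\qquad\tfrac12(\Phi_++\Phi_-)\le(1-\kappa)\Phi .$$
*Then after $N$ signs of a $t$-tampered stream, $\mathbf E\,\Phi\le2^{4\rho t}(1-\kappa)^N\Phi_{\rm initial}$.*

*Proof.* Let $\Psi_j$ be the value of $\Phi$ after step $j$, divided by $(1-\kappa)^i$, where $i$ is the number of signs read so far. Freeze $\Psi_j$ once $i=N$. Let $\Psi_j^*$ be the value that $\Psi_j$ would take if step $j$ used $V_j$ in place of $W_j$. By symmetry, $\mathbf E[\Psi_j^*\mid\mathcal F_{j-1}]\le\Psi_{j-1}$.

We always have $\Psi_j\le\frac{1+\rho}{1-\kappa}\Psi_{j-1}$ and $\Psi_j^*\ge(1-\rho)\Psi_{j-1}$. Hence $\Psi_j\le\Gamma\Psi_j^*$, where
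$$\Gamma=\frac{1+\rho}{(1-\rho)(1-\rho^2/16)}\le2^{4\rho}.$$
The last inequality holds at $\rho=0$ and $\rho=1/2$, and $\log\Gamma$ is convex in $\rho$.

Also, $\Psi_j=\Psi_j^*$ when $V_j=W_j$. So if $\tau_j$ counts the tampered steps up to $j$, then $\Gamma^{-\tau_j}\Psi_j$ is a supermartingale. Since $\tau_j\le t$, and $N$ signs are read in bounded time, the claim follows. ◀

### 3.2 Two Building Blocks

▶ **Lemma 5** (Localization). *Algorithm 1 runs in time $\mathrm{poly}(B/\rho)$. On a $t$-tampered stream, its output $Z$ satisfies*
$$\mathbf E\,g(Z)\le2^{4\rho t}\left(\bar g+2^{-2B}\right)\quad\text{for all tests }g.$$
*In particular, the density of $Z$ is at most $2^{4\rho t+1}$.*

*Proof.* The distribution $\pi$ is always constant on each of at most $2N+1$ intervals. Its values are dyadic numbers of $O(B+N\log(1/\rho))$ bits. This gives the running time.

Since $A,A'\le1/2$, we have $|A-A'|\le\pi(y^*)$. So each step preserves the total mass and multiplies every $\pi(y)$ by $1+\rho w\,c(y)$. Here $c(y)\in[-1,1]$ does not depend on $w$, and $|c(y)|=1$ for $y\ne y^*$. Lemma 4 with $\kappa=0$ applies to $\pi(g)=\sum_y\pi(y)g(y)$, and shows that at the end
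$$\mathbf E\,\pi(g)\le2^{4\rho t}\bar g.\tag{2}$$

Next we show that $\pi$ concentrates. Let $\varphi(q)=\sqrt{q(1-q)}$ and $\Phi=\sum_y\varphi(\pi(y))$. In one step both $\pi(y)$ and $1-\pi(y)=\sum_{y'\ne y}\pi(y')$ change by factors in $[1-\rho,1+\rho]$. Hence so does $\Phi$.

Fix $y\ne y^*$. Then $q=\pi(y)\le1/2$, so $v=q/(1-q)\le1$. Averaged over $w$, the term $\varphi(q)$ is multiplied by
$$\tfrac12\left(\sqrt{(1+\rho)(1-\rho v)}+\sqrt{(1-\rho)(1+\rho v)}\right).$$
The square of this factor equals
$$\tfrac12\left(1-\rho^2v+\sqrt{(1-\rho^2)(1-\rho^2v^2)}\right)\le1-\rho^2/4,$$
so the factor is at most $1-\rho^2/8$.

The term for $y^*$ does not increase on average, because $\varphi$ is concave. This term is also at most $\Phi/2$, because $\varphi$ is subadditive:
$$\varphi(\pi(y^*))=\varphi\Big(\sum_{y\ne y^*}\pi(y)\Big)\le\sum_{y\ne y^*}\varphi(\pi(y)).$$
So Lemma 4 applies to $\Phi$ with $\kappa=\rho^2/16$. Initially $\Phi\le2^{B/2}$, and therefore at the end
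$$\mathbf E\,\Phi\le2^{4\rho t}e^{-2B}2^{B/2}\le2^{4\rho t}2^{-2B}.\tag{3}$$

Finally, $g(Z)\le\pi(g)+1-\pi(Z)$, and $1-\pi(Z)\le1-\sum_y\pi(y)^2\le\Phi$. Adding (2) and (3) proves the bound. For the density, take $g$ to be the indicator of a point. ◀

▶ **Lemma 6** (Majority). *Let $M$ be odd. On a $t$-tampered stream, the majority of the first $M$ signs takes each value with probability at most $1/2+t/\sqrt M$.*

*Proof.* The nonzero $V_j$ are independent fair signs. The nonzero $W_j$ arise from them by at most $t$ substitutions, insertions and deletions. Each such operation changes the sum of the first $M$ terms by at most 2. So the majority can be $+1$ only if the sum of the first $M$ nonzero $V_j$ is positive or is one of $-1,-3,\dots,-(2t-1)$. Now apply Lemma 2(1). The value $-1$ is symmetric. ◀

### 3.3 Growing a Seed

Call a procedure *$\epsilon'$-good* if it reads a fixed number of signs and, on every $t$-tampered stream, its output $Y$ satisfies $\mathbf E\,g(Y)\le2^\delta\bar g+\epsilon'$ for all tests $g$.

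Given an $\epsilon'$-good procedure with $d$ output bits, we can *prepend* a stage. We first run the stage to get $Z$, then run the given procedure on the following signs to get $Y$, and output $\mathrm{Mix}(Z,Y)$. Given the past, those following signs come from a $t$-tampered stream. By Lemma 1, prepending increases $\epsilon'$ by at most
$$2^{\delta-d/20}\sup\|p-1\|_2,\tag{4}$$
where $p$ is the density of $Z$ and the supremum is over streams.

▶ **Lemma 7** (A long seed). *For every $D$ there is an $(\epsilon/2)$-good procedure that outputs at least $D$ bits, reads $O(Q+D)$ signs, and runs in time $\mathrm{poly}(Q+D)$.*

*Proof.* Let $b$ be the least power of two with $b\ge40(s+4)$, so that $b=\Theta(s)$. We first construct an $(\epsilon/4)$-good procedure that outputs $b$ bits and reads $O(Q)$ signs.

*Case $\delta>0$.* Run Localize$(b,\rho)$, where $\rho$ is the largest power of two not exceeding $\delta/(4t)$. By Lemma 5 it is $2^{\delta-2b}$-good, and $2^{\delta-2b}\le\epsilon/4$. It reads $O(bt^2/\delta^2)=O(Q)$ signs.

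*Case $\delta=0$.* Let $\eta=c_1\epsilon$ for a small constant $c_1$. Since $\epsilon b^2=O(1)$, we may assume $2\eta b^2\le1$. For $B=2,4,\dots,b$, let stage $B$ output $B$ consecutive majorities. Each is taken over $M$ signs, where $M$ is the least odd integer with $M\ge(t/(\eta B))^2$.

By Lemma 6, given the past, each majority has bias at most $\eta B$. So the density of the stage lies between $(1-2\eta B)^B$ and $(1+2\eta B)^B$, which gives $|p-1|\le4\eta B^2$.

Stage 2 by itself is therefore $16\eta$-good. Prepend the stages $4,8,\dots,b$ in turn. By (4) with $d=B/2$, the total error is at most
$$16\eta+\sum_B4\eta B^2\,2^{-B/40}=O(\eta),$$
which is at most $\epsilon/4$ if $c_1$ is small. The number of signs read is at most
$$\sum_BB\left(\frac{t^2}{\eta^2B^2}+2\right)=O(t^2/\epsilon^2+b)=O(Q).$$

*Lengthening the output.* In both cases, now prepend Localize$(B,\rho_B)$ for $B=2b,4b,\dots$ until the output has at least $D$ bits. Here $\rho_B$ is the largest power of two not exceeding $\min(1/2,\,B/(160t))$. By Lemma 5 the density of this stage is at most $2^{1+B/40}$, so $\|p-1\|_2\le2^{1+B/80}$. By (4) with $d=B/2$, these stages add an error of at most
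$$\sum_B2^{\delta+1-B/80}\le2^{\delta+2-b/40}\le\epsilon/4.$$
They read $\sum_BO(B+t^2/B)=O(D+t^2/b)=O(D+Q)$ signs. ◀

### 3.4 The Generator

We encode a string $x\in\mathcal X^{n-r}$ as follows. Cut it into $t+1$ consecutive segments, some of which may be empty. Let $R$ be the number of strings that have the same symbol counts as $x$ in every segment. This is a product of multinomial coefficients, and we choose the cuts that minimize it.

The codeword $E(x)$ has three parts:

- a header listing the $k(t+1)$ counts, each in $\lceil\log(n+1)\rceil$ bits;
- the rank of $x$ among the $R$ strings, in $\lceil\log R\rceil$ bits;
- one padding bit, if needed to make the length even.

The cuts are found by dynamic programming and the rank by enumerative coding [Cov73], both in polynomial time. The header determines the cuts and the length, so the code is prefix-free. Put $\Delta=k(t+1)\lceil\log(n+1)\rceil+2$. Then $|E(x)|\le\log R+\Delta$, and at most $2^\Delta$ different lengths occur.

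**Algorithm 2:** The generator

```
Data: samples x_1,…,x_n
Result: a length L, and an L-bit string or ⊥
1  z ← E(x_1,…,x_{n−r});   L ← |z|
2  split the last r samples into pairs, and keep the signs of the unequal pairs
3  run the procedure of Lemma 7 on these signs, with D = ⌈20(Δ + s + 1)⌉
4  if the signs run out, return (L, ⊥)
5  otherwise let y be its output, and return (L, Mix(z, y))
```

**Proof of Theorem 1.** Let $N=O(Q+\Delta)$ be the number of signs needed in line 3. Set
$$r=2t+2\left\lceil\frac{2(N+t)+8\ln(1/\epsilon)}{\gamma}\right\rceil .$$
This is $O((Q+kt\log n)/\gamma)$. As $n>r$, the running time is $\mathrm{poly}(n)$.

*Part (a).* Fix $x$ with $P(x)>0$, and consider the distributions $p_1,\dots,p_{n-r}$ that the source uses along $x$. They are constant on each of $t+1$ segments. Under the *product* of these fixed distributions, every string with the same counts as $x$ in these segments has probability $P(x)$. So there are at most $1/P(x)$ such strings. The chosen cuts do at least as well, so $R\le1/P(x)$ and
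$$P(x)\le2^{\Delta-|E(x)|}.\tag{5}$$

Let $w_\ell=\Pr[L=\ell]$. By (5), given $L=\ell$, the codeword has density at most $2^\Delta/w_\ell$ on $\{0,1\}^\ell$.

Continue the signs of the last $r$ samples with fair signs, and let $F^+$ be the resulting output. It equals $F(X)$ unless the generator aborts. Given $X'$, these signs come from a $t$-tampered stream. So Lemmas 7 and 1 apply conditionally on each value of $L$, and
$$\Pr[F(X)\in T]\le\Pr[F^+\in T]\le2^\delta\Pr[U_L\in T]+\frac\epsilon2+2^{\delta-D/20}\sum_\ell w_\ell\sqrt{2^\Delta/w_\ell}.$$
The sum has at most $2^\Delta$ terms, so by Cauchy–Schwarz it is at most $2^\Delta$. By the choice of $D$, the last term is at most $\epsilon/2$.

*Part (b).* The code is prefix-free, so $\mathbf E L\ge H(X')\ge H(X)-r\log k$. Every $x$ with $|E(x)|<\log(1/P(x))-a$ has $P(x)<2^{-a-|E(x)|}$. By Kraft's inequality these strings have total probability at most $2^{-a}$.

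*Part (c).* At least $r/2-t$ of the pairs begin with a distribution of collision probability at most $1-\gamma$. Whether a pair does so is determined before it is drawn, and if it does, then $V_j\ne0$ with conditional probability at least $\gamma$. So the number of nonzero $V_j$ stochastically dominates $\mathrm{Bin}(r/2-t,\gamma)$.

The mean of this binomial is at least $2(N+t)+8\ln(1/\epsilon)$. By the Chernoff bound it is below $N+t$ with probability at most $\epsilon$. Tampering removes at most $t$ signs, so otherwise $N$ signs are available. ◀

**Proof of Theorem 2.** Take the procedure of Lemma 7 with $D=\lceil20(t+s+1)\rceil$. It reads $N=O(Q)$ signs. Let $m\in\{n-N-1,\,n-N\}$ be even, and let $Z$ be the first $m$ bits. The density of $Z$ is at most $2^t$.

Read the remaining bits as signs $W_j$. Put $V_j=W_j$ at the fair steps, and let $V_j$ be a fresh fair sign at the fixed steps. Given $Z$, this is a $t$-tampered stream, and it yields a seed $Y$ without aborting. By Lemma 1, the output $\mathrm{Mix}(Z,Y)$ has error at most $\epsilon/2+2^{\delta-D/20+t/2}\le\epsilon$. ◀

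## 4 Lower Bounds

We now prove Theorem 3. Put $m=n-\Lambda$, which we may assume is positive. Truncate every output to $m$ bits, and replace shorter outputs by $\bot$. This gives a function $F:\{0,1\}^n\to\{0,1\}^m\cup\{\bot\}$ that aborts on fair coins with probability at most $\epsilon$. For every source in the class considered, it satisfies
$$\Pr[F(X)\in T]\le2^\delta|T|/2^m+\epsilon\qquad\text{for all }T\subseteq\{0,1\}^m.\tag{6}$$

### 4.1 An Event That Is Decided Late

Assume the hypotheses of Theorem 3(a), and put $N=\Lambda+2\lceil s\rceil+12$. Applying (6) to fair coins and the image of $F$ gives $\Lambda\ge-\delta-1$, so $N\ge1$. Since $m\ge16s$, we also have $N\le n$.

▶ **Lemma 8.** *Let $\epsilon\le1/48$ and $M\ge\max(N,t)$. For every $\mu\in[2^{-s-4},1/2]$,*
$$G_{M,t}(\mu)-\mu\le4(2^\delta-1)\mu+10\epsilon.\tag{7}$$

*Proof.* For $u\in\{0,1\}^{n-N}$, let $\nu_u$ be the law of $F(u,U_N)$. Put $h=\lceil s\rceil+12$. Call $y\in\{0,1\}^m$ *heavy* if $\nu_u(y)>2^{-h}$ for some $u$, and *light* otherwise.

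There are at most $2^{n-N+h}\le2^{m-s}$ heavy strings. By (6), on fair coins the output is heavy with probability at most $2\epsilon$. Let $w_u$ be the $\nu_u$-measure of the light strings. For uniform $u$ we get $\mathbf E\,w_u\ge1-3\epsilon$. By Markov's inequality, $w_u\ge3/4$ with probability at least $3/4$.

Form $T$ by including each light string independently with probability $\mu$. For fixed $u$, the variable $\nu_u(T)$ has mean $\mu w_u$ and variance at most $\mu2^{-h}\le\mu^2/256$. By Chebyshev's inequality it is within $\mu/4$ of its mean with probability at least $15/16$. Hence
$$\Pr_{u,T}\left[\mu/2\le\nu_u(T)\le5\mu/4\right]\ge1/2.$$

The function $J(x)=G_{M,t}(x)-x$ is concave and vanishes at 0 and 1. So $J\ge0$ on $[0,1]$, and $J\ge J(\mu)/2$ on $[\mu/2,5\mu/4]$. It follows that
$$\mathbf E_{u,T}\,G_{M,t}(\nu_u(T))\ge\mu(1-3\epsilon)+J(\mu)/4.$$

For each $T$, consider the source that leaves the first $n-N$ bits $u$ fair, and then follows Lemma 3 for the set $\{v:F(u,v)\in T\}$. This source is $t$-controlled, and its output lies in $T$ with probability at least $\mathbf E_u\,G_{M,t}(\nu_u(T))$. Averaging (6) over $T$ gives
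$$\mu(1-3\epsilon)+J(\mu)/4\le2^\delta\mu+\epsilon,$$
and (7) follows because $\mu\le1/2$. ◀

### 4.2 Proof of Theorem 3(a)

It suffices to show that $N=\Omega(Q)$. Indeed, $\Lambda\ge N-16s$, and $s/Q$ is as small as we wish when $c$ is small.

*Case $\delta=0$.* Let $M$ be the least odd integer with $M\ge\max(N,4t^2)$, and let $j=(M-1)/2$. Then $S_M(j)=1/2$. By Lemma 2(1),
$$G_{M,t}(1/2)-1/2=S_{M-t}(j)-S_M(j)=\frac12\sum_{i=1}^t\Pr[\mathrm{Bin}(M-i,1/2)=j]=\Omega\left(t/\sqrt M\right).$$
By (7) this is at most $10\epsilon$, so $M=\Omega(t^2/\epsilon^2)$. For small $\epsilon$ this exceeds $4t^2+1$. Hence $N\ge M-1=\Omega(Q)$.

*Case $1\le\delta\le ct$.* We may assume $c\le1/64$. Let $M=\max(N,t)$. By (7),
$$G_{M,t}(2^{-\delta-4})\le1/4+10\epsilon<1/2.$$
For $j=\lfloor(M-t)/2\rfloor$ we have $G_{M,t}(S_M(j))=S_{M-t}(j)\ge1/2$. By Lemma 2(2), $S_M(j)\le e^{-t^2/(2M)}$. Since $G_{M,t}$ is nondecreasing, $e^{-t^2/(2M)}>2^{-\delta-4}$. This gives $M>t^2/(7\delta)>t$. Thus $M=N$ and
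$$N>t^2/(7\delta).\tag{8}$$

Now let $a=\lceil7\delta N/t\rceil$. By (8), $t\le a\le8\delta N/t\le N/8$. Put $j=\lfloor N/2\rfloor-a$ and $\mu=S_N(j)\le1/2$. Each factor in (1) is at least
$$1+\frac{2a-i}{N-i}\ge1+\frac aN\ge2^{a/N}.$$
By concavity, $G_{N,t}(\mu)/\mu$ is at least the slope (1), so $G_{N,t}(\mu)\ge2^{7\delta}\mu$.

If $\mu\ge\epsilon$, then (7) would give $G_{N,t}(\mu)\le(4\cdot2^\delta+7)\mu\le2^{4\delta}\mu$, a contradiction. So $\mu<\epsilon$, and Lemma 2(3) yields
$$c_0\exp\left(-64C_0\delta^2N/t^2\right)<\epsilon.$$
For $\epsilon\le c_0^2$ this means $N=\Omega(t^2\log(1/\epsilon)/\delta^2)$. Together with (8), we get $N=\Omega(Q)$. ◀

### 4.3 Proof of Theorem 3(b)

Let $u=\lfloor t/2\rfloor$, $b=\lfloor(\log n)/5\rfloor$ and $w=\lfloor n/(ub)\rfloor$. Divide the first $uwb$ positions into $u$ groups, each made of $w$ slots of $b$ consecutive bits. For a choice $\sigma$ of one slot in every group, let $X^\sigma$ be zero on the chosen slots and fair elsewhere. This source is $t$-switching.

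Let $p$ be the density of $X^\sigma$ when $\sigma$ is uniformly random. It is a product over the groups, and each factor is $2^b/w$ times the number of all-zero slots in the group. Therefore
$$\|p\|_2^2=\left(1+\frac{2^b-1}{w}\right)^u\le\exp\left(\frac{u2^b}{w}\right).$$
As $t\le n^{1/3}$, the exponent is $O(n^{-2/15}\log n)$. So for large $n$ the mixture is $1/4$-close to uniform. Hence there is a $\sigma$ for which $F(X^\sigma)\ne\bot$ with probability at least $3/4-\epsilon$.

Let $T$ be the set of strings that $F$ can output on $X^\sigma$. Then $|T|\le2^{n-ub}$, and (6) gives
$$3/4-\epsilon\le2^{\delta+\Lambda-ub}+\epsilon.$$
For $\epsilon\le1/8$ we obtain $\Lambda\ge ub-\delta-1$. Since $\delta\le t$, this is $\Omega(t\log n)$. ◀

## 5 Application to Key Derivation

Suppose an attack on a scheme succeeds with probability at most $2^{-\lambda}$ when the key is uniform. Let $g(y)$ be its success probability for the key $y$. Soundness extends from sets to such functions, by integrating over their level sets.

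Run Theorem 1 with $\delta=1$ and $\epsilon=2^{-\lambda}$. Use a prefix of the output as the key, and abort if the output is too short. The probability that a key is issued and the attack succeeds is then at most $3\cdot2^{-\lambda}$. For a binary source that is $\Omega(1)$-active, the entropy given up is $O(t^2\lambda+t\log n)$. By Theorem 3, insisting on statistical distance $2^{-\lambda}$ would instead cost $\Omega(t^2\,2^{2\lambda})$ bits, for large $\lambda$ and $t\ge2$.

Compare this with hashing by a public matrix over $\mathbb F_2$ whose last $t$ columns are linearly independent. By switching to a constant at each of the last $t$ positions, the adversary forces the key into a fixed subspace of codimension $t$. The probability of that event grows by a factor of $2^t$, however long the input is.

## 6 Application to Collective Coin Flipping

Let $n$ players broadcast one random bit each, in turn, in the full-information model of [BL85]. An adversary who watches the broadcast may corrupt up to $t$ players before they speak. The transcript is then a $t$-controlled source.

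Majority gives the players one common bit with error $O(t/\sqrt n)$. Theorem 2, with $\epsilon$ a suitable constant multiple of $t/\sqrt n$, gives them $0.99n$ common bits with *joint* error $O(t/\sqrt n)$. Up to a constant factor, a linear number of bits is thus as fair as a single bit can be [LLS89].

## 7 Conclusion

A TRNG can estimate and extract the entropy of an unknown source without a seed, even if the source is switched adaptively. For binary sources, in the ranges of Corollary 1, this costs $\Theta(t^2/\epsilon^2+t\log n)$ bits for statistically uniform output. With a gap of one bit it costs $\Theta(t^2\log(1/\epsilon)+t\log n)$ bits. We leave open the optimal dependence on the alphabet size, and the exact order of the loss for gaps $\delta$ that tend to zero.

## A Proof of Lemma 3

By appending coordinates on which $A$ does not depend, we may assume $N=M$. We use induction on $M$, and allow $t=0$. Let $\mu=|A|/2^M$. If $t=0$, then $G_{M,0}(\mu)=\mu$. If $t=M$, the adversary reaches any nonempty set with certainty. So let $0<t<M$.

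A *threshold function* on the cube equals 1 below some Hamming weight, takes a constant value in $[0,1]$ at that weight, and equals 0 above it. Let $\theta$ be the threshold function of mean $\mu$. By the definition of $G_{M,t}$, the mean of $\theta$ after setting any $t$ coordinates to zero is $G_{M,t}(\mu)$.

Fixing the first coordinate to 0 or 1 gives threshold functions with means $\theta_0\ge\theta_1$, where $\theta_0+\theta_1=2\mu$. We may choose the $t$ coordinates to include the first one or to avoid it. This shows that
$$G_{M,t}(\mu)=G_{M-1,t-1}(\theta_0)=\tfrac12\left(G_{M-1,t}(\theta_0)+G_{M-1,t}(\theta_1)\right).$$

Let $\mu_0$ and $\mu_1$ be the relative sizes of the two halves of $A$, split by the first bit. If one of them is at least $\theta_0$, the adversary fixes the first bit accordingly. By induction and monotonicity, it succeeds with probability at least $G_{M-1,t-1}(\theta_0)$.

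Otherwise $\mu_0,\mu_1\in[\theta_1,\theta_0]$, and $\mu_0+\mu_1=\theta_0+\theta_1$. The adversary leaves the first bit fair. By induction and concavity, it succeeds with probability at least
$$\tfrac12\left(G_{M-1,t}(\mu_0)+G_{M-1,t}(\mu_1)\right)\ge\tfrac12\left(G_{M-1,t}(\theta_0)+G_{M-1,t}(\theta_1)\right)=G_{M,t}(\mu).$$
◀
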